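\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{A Short Unified Proof of the Recovery Guarantees for Heavy-Ball-Based Hard Thresholding Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Sun, Zhou, Zhao and Meng proved that heavy-ball-based hard thresholding (HBHT) and its pursuit version (HBHTP) recover a $k$-sparse signal when the measurement matrix satisfies $\delta_{3k}<(\sqrt5-1)/2$ and $\delta_{3k}<1/\sqrt3$, respectively. They treat the two algorithms separately and import a different estimate for each. We give one self-contained proof for both, about a page long. The noise is removed from the pursuit step by linearity, after which both algorithms are governed by the same noise-free inequality. The parameter ranges and convergence rates are unchanged, and the noise constant of HBHTP becomes smaller. A few more lines give finite convergence of HBHTP and recovery under $\delta_{2k}<0.370$ and $\delta_{2k}<0.390$, in place of $0.356$ and $0.377$.

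\section{Introduction}

A basic task of compressed sensing is to reconstruct a sparse or nearly sparse signal $x\in\mathbb R^n$ from $y=Ax+\nu$. The $m\times n$ matrix $A$, with $m<n$, is known, and the noise $\nu$ is not. For a target sparsity level $k$, the task is commonly modelled as
\[
\min_z\{\|y-Az\|_2^2:\ z\text{ has at most $k$ nonzero entries}\}.
\]

Hard thresholding algorithms are among the cheapest methods for this problem. Iterative hard thresholding (IHT) \cite{BD} keeps the $k$ largest entries after each gradient step, and hard thresholding pursuit (HTP) \cite{F} refits these entries by least squares. Their guarantees are expressed through the restricted isometry constants $\delta_t$ of Cand\`es and Tao \cite{CT}. Foucart \cite{F} showed that both methods succeed if $\delta_{3k}<1/\sqrt3$. Zhao and Luo \cite{ZL} raised the bound for IHT to $(\sqrt5-1)/2$, a value obtained earlier for $\delta_{3k+1}$ by Wang et al.\ \cite{W}. Sun, Zhou, Zhao and Meng \cite{SZZM} added Polyak's momentum term \cite{P} to IHT and HTP, and named the resulting algorithms HBHT and HBHTP. Their main result \cite[Theorems 3.2 and 3.4]{SZZM} is that these algorithms converge linearly, up to the noise level, under the same two bounds and for an explicit range of parameters.

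The proof in \cite{SZZM} is carried out once for each algorithm. For HBHT it relies on the fact that hard thresholding enlarges an error by at most the golden ratio. This fact is derived in \cite{SL,ZL} from an auxiliary quadratic inequality and an extremal problem, and in \cite[Appendix F]{W} from a chain of elementary inequalities. For HBHTP the proof relies on Foucart's estimate of the pursuit step, in which the noise term must be extracted from another quadratic inequality (see \cite{F} or \cite[Lemmas 3.1 and 3.2]{ZL}). Recent analyses continue to quote one or both of these estimates \cite{MZ,MM}.

Our purpose is to prove the main result of \cite{SZZM} for both algorithms at once, starting from the definition of $\delta_t$. Three observations keep the proof short.
\begin{itemize}
\item Least squares is linear in the data. The noise can therefore be split off before the pursuit step is estimated, and no quadratic inequality has to be solved.
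\item One inequality, \eqref{key} below, then bounds the error of every vector supported on the selected index set. Each algorithm corresponds to one choice of this vector. The golden ratio is read off as an eigenvalue of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, with nothing to maximize.
\item For either algorithm, the three conditions on $\delta_{3k}$, the stepsize and the momentum amount to the single condition that the error recursion contracts. No case analysis is needed.
\end{itemize}

Several ingredients are borrowed. The overall plan of bounding one step and then solving a two-term recursion is that of \cite{SZZM}, as are the identity \eqref{identity} and the weighted error $V_p$. The comparison of the selected and true supports, and the use of the normal equations, come from \cite{F}. The golden-ratio bound itself belongs to \cite{W,SL,ZL}, which split the error over the same index sets as we do; the elementary argument of \cite{W} is the closest to ours. Separating signal from noise in a least-squares solution is a standard device, used for example in the analysis of CoSaMP \cite{NT}. Everything that we use is proved below.

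Section~\ref{sec2} fixes the notation and recalls the algorithms. The proof of the main result consists of Lemma~\ref{lem} and Theorem~\ref{main} in Section~\ref{sec3}, and the rest of that section draws consequences. Section~\ref{sec4} examines two of the hypotheses through examples, and Section~\ref{sec5} concludes.

\section{Preliminaries and algorithms}\label{sec2}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm. A vector is $k$-sparse if its support has at most $k$ elements. For $\Omega\subseteq\{1,\dots,n\}$ with complement $\overline\Omega$, the vector $z_\Omega$ agrees with $z$ on $\Omega$ and vanishes on $\overline\Omega$. The set $\mathcal L_k(z)$ consists of exactly $k$ indices at which $|z_i|$ is largest, with ties broken arbitrarily.

\subsection{Basic inequalities}

\begin{Def}[\cite{CT}]
The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ for which $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ whenever $v$ is $t$-sparse. The restricted isometry property (RIP) of order $t$ means that $\delta_t<1$.
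\end{Def}

Thus every principal submatrix of order at most $t$ of the symmetric matrix $I-A^\top A$ has spectral norm at most $\delta_t$. Likewise, any $t$ columns of $A$ form a matrix of norm at most $\sqrt{1+\delta_t}$. In particular,
\begin{align}
\|[(I-A^\top A)v]_\Omega\|&\le\delta_t\|v\| &&\text{if }|\Omega\cup\supp(v)|\le t,\label{rip1}\\
\|(A^\top\xi)_\Omega\|&\le\sqrt{1+\delta_t}\,\|\xi\| &&\text{if }|\Omega|\le t.\label{rip2}
\end{align}
Suppose that $|\Omega|=k$ and $\delta_k<1$. The columns of $A$ indexed by $\Omega$ are then independent, so $\|\xi-Av\|$ has a unique minimizer $v=A_\Omega^\dagger\xi$ among the vectors supported in $\Omega$. This minimizer is linear in $\xi$, and $Av$ is an orthogonal projection of $\xi$. Hence
\begin{equation}\label{rip3}
\sqrt{1-\delta_k}\,\|A_\Omega^\dagger\xi\|\le\|AA_\Omega^\dagger\xi\|\le\|\xi\|.
\end{equation}

\subsection{Algorithms}

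Fix a stepsize $\alpha>0$, a momentum parameter $\beta\ge0$ and initial points $x^0,x^1$. For $p\ge1$, both algorithms of \cite{SZZM} compute
\[
u^p=x^p+\alpha A^\top(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad T=\mathcal L_k(u^p).
\]
They differ only in the vector that they place on $T$:
\[
x^{p+1}=(u^p)_T\quad\text{(HBHT)},\qquad\qquad x^{p+1}=A_T^\dagger y\quad\text{(HBHTP)}.
\]

\section{Joint analysis of HBHT and HBHTP}\label{sec3}

Throughout this section we assume $\delta_{2k}<1$ and put
\[
\eta=\frac{\sqrt5+1}{2},\qquad \hat\eta=\sqrt{\frac{2}{1-\delta_{2k}^2}}.
\]
The main theorem needs only the following lemma, which involves neither noise nor momentum.

\begin{Lem}\label{lem}
Let $z$ be supported in a set $S$ of $k$ indices. Let $u\in\mathbb R^n$, $T=\mathcal L_k(u)$ and $\omega=\|(u-z)_{S\cup T}\|$. Then
\[
\|u_T-z\|\le\eta\,\omega\qquad\text{and}\qquad\|A_T^\dagger Az-z\|\le\hat\eta\,\omega.
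\]
\end{Lem}

\begin{proof}
Put $a=\|(u-z)_T\|$ and $c=\|(u-z)_{S\setminus T}\|$, so that $a^2+c^2=\omega^2$. Since $\|u_S\|\le\|u_T\|$ and $z$ vanishes on $T\setminus S$, we have $\|u_{S\setminus T}\|\le\|u_{T\setminus S}\|\le a$. By the triangle inequality,
\begin{equation}\label{missed}
\|z_{\overline T}\|=\|z_{S\setminus T}\|\le a+c\le\sqrt2\,\omega.
\end{equation}
Every vector $v$ supported in $T$ therefore satisfies
\begin{equation}\label{key}
\|v-z\|^2\le(a+c)^2+\|(v-z)_T\|^2.
\end{equation}

For $v=u_T$, the right-hand side is the squared length of
\[
\begin{pmatrix}a+c\\a\end{pmatrix}=\begin{pmatrix}1&1\\1&0\end{pmatrix}\begin{pmatrix}a\\c\end{pmatrix}.
\]
The matrix is symmetric with eigenvalues $\eta$ and $-1/\eta$, so this length is at most $\eta\omega$.

For $v=A_T^\dagger Az$, the normal equations read $[A^\top A(v-z)]_T=0$. Thus $(v-z)_T=[(I-A^\top A)(v-z)]_T$, which has norm at most $\delta_{2k}\|v-z\|$ by \eqref{rip1}. Now \eqref{key} gives $(1-\delta_{2k}^2)\|v-z\|^2\le2\omega^2$.
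\end{proof}

\subsection{Recovery under RIP of order $3k$}

To state the two guarantees together, we set
\[
(\kappa,\sigma)=(\eta,\,0)\ \text{ for HBHT},\qquad
(\kappa,\sigma)=\big(\hat\eta,\,1/\sqrt{1-\delta_k}\big)\ \text{ for HBHTP}.
\]

\begin{Thm}\label{main}
Suppose that $\delta:=\delta_{3k}<1$ and that $\alpha>0$ and $\beta\ge0$ satisfy
\begin{equation}\label{range}
\frac{1+2\beta-1/\kappa}{1-\delta}<\alpha<\frac{1+1/\kappa}{1+\delta}.
\end{equation}
Given any $x\in\mathbb R^n$ and $y=Ax+\nu$, let $S=\mathcal L_k(x)$ and $\nu'=\nu+Ax_{\overline S}$. Run HBHT or HBHTP from an arbitrary $x^0$ and a $k$-sparse $x^1$, and define
\begin{align*}
b&=\kappa\big(|1-\alpha+\beta|+\alpha\delta\big), & \tau&=\tfrac12\big(b+\sqrt{b^2+4\kappa\beta}\,\big),\\
C&=\|x^1-x_S\|+(\tau-b)\|x^0-x_S\|, & D&=\kappa\alpha\sqrt{1+\delta_{2k}}+\sigma.
\end{align*}
Then $\tau<1$, and for every $p\ge1$,
\begin{equation}\label{bound}
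\|x^p-x_S\|\le C\tau^{p-1}+\frac{D}{1-\tau}\,\|\nu'\|.
\end{equation}
\end{Thm}

\begin{proof}
The two inequalities in \eqref{range} are $\pm(1-\alpha+\beta)+\alpha\delta<1/\kappa-\beta$. Together they say that $b+\kappa\beta<1$. Since $\tau$ is the larger root of $t^2=bt+\kappa\beta$, it follows that $b\le\tau<1$.

Put $e^p=x^p-x_S$. Fix $p\ge1$, and let $T=\mathcal L_k(u^p)$ and $\omega=\|(u^p-x_S)_{S\cup T}\|$. As $y=Ax_S+\nu'$, the next iterate is $(u^p)_T$ for HBHT and $A_T^\dagger Ax_S+A_T^\dagger\nu'$ for HBHTP. Lemma~\ref{lem} with $z=x_S$, together with \eqref{rip3}, gives
\begin{equation}\label{step1}
\|e^{p+1}\|\le\kappa\omega+\sigma\|\nu'\|.
\end{equation}
By the definition of $u^p$,
\begin{equation}\label{identity}
u^p-x_S=(1-\alpha+\beta)e^p+\alpha(I-A^\top A)e^p-\beta e^{p-1}+\alpha A^\top\nu'.
\end{equation}
Restrict this identity to $S\cup T$. Since $|S\cup T|\le2k$ and $|S\cup T\cup\supp(x^p)|\le3k$, inequalities \eqref{rip1} and \eqref{rip2} yield
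\begin{equation}\label{step2}
\kappa\omega\le b\|e^p\|+\kappa\beta\|e^{p-1}\|+\kappa\alpha\sqrt{1+\delta_{2k}}\,\|\nu'\|.
\end{equation}
Insert \eqref{step2} into \eqref{step1} and add $(\tau-b)\|e^p\|$ to both sides. Because $\kappa\beta=\tau(\tau-b)$, the result is
\begin{equation}\label{lyap}
V_{p+1}\le\tau V_p+D\|\nu'\|,\qquad\text{where }V_p=\|e^p\|+(\tau-b)\|e^{p-1}\|.
\end{equation}
Iterating from $V_1=C$ and using $\|e^p\|\le V_p$ proves \eqref{bound}.
\end{proof}

\begin{Rem}\label{compare}
Theorem~\ref{main} contains Theorems 3.2 and 3.4 of \cite{SZZM}.

(i) For HBHT, the relation $1/\eta=\eta-1$ turns \eqref{range} into their condition
\[
\frac{2(1+\beta)-\eta}{1-\delta_{3k}}<\alpha<\frac{\eta}{1+\delta_{3k}}.
\]
The numbers $b$, $\tau$, $C$ and $D/(1-\tau)$ are their $b$, $\tau$, $C_1$ and $C_2$.

(ii) For HBHTP, \eqref{range} is their condition on $\alpha$, and $b,\tau,C$ are their $\hat b,\hat\tau,C_3$. Their $C_4$ is $D/(1-\tau)$ with $\sigma$ replaced by $\sqrt{1+\delta_k}/(1-\delta_{2k})$. This number is at least $\sigma$, since $1-\delta_{2k}\le\sqrt{1-\delta_k}$, and it is strictly larger if $\delta_{2k}>0$.

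(iii) Their conditions on $\beta$ and $\delta_{3k}$ serve to make the interval \eqref{range} nonempty. Indeed, it is nonempty exactly when $\beta<(1+1/\kappa)/(1+\delta)-1$, and such a $\beta\ge0$ exists exactly when $\kappa\delta<1$. For HBHT this means $\delta_{3k}<(\sqrt5-1)/2$. For HBHTP it means $2\delta_{3k}^2+\delta_{2k}^2<1$, which holds if $\delta_{3k}<1/\sqrt3$.

(iv) The sparsity of $x^1$ is not stated in \cite{SZZM}, but both proofs there use it when they count $3k$ indices at $p=1$. Example~\ref{dense} shows that the estimate is false without it. For a dense $x^1$, the theorem applies with $(x^1,x^2)$ as the initial pair.
\end{Rem}

\subsection{Recovery under RIP of order $2k$}

The constant $\delta_{3k}$ was used only once, in \eqref{step2}. As in \cite[Lemma 3.5]{SZZM}, it can be avoided by cutting the vectors into smaller pieces. A symmetric cut reduces the factor $\sqrt3$ obtained there to $5/3$.

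\begin{Cor}\label{cor2k}
Theorem~\ref{main} remains true if $\delta$ is any number with $\frac53\delta_{2k}\le\delta<1$.
\end{Cor}

\begin{proof}
Let $M=I-A^\top A$, $e=e^p$ and $v=(Me)_{S\cup T}$. It suffices to show that $\|v\|\le\frac53\delta_{2k}\|e\|$. With the notation $\tilde w=w-\frac12w_S$,
\[
\|v\|^2=v^\top Me=v_S^\top M\tilde e+\tilde v^\top Me_S+v_{\overline S}^\top Me_{\overline S}.
\]
The three terms involve only the indices in $S\cup\supp(x^p)$, $S\cup T$ and $T\cup\supp(x^p)$, respectively. By \eqref{rip1} with $t=2k$ and the Cauchy--Schwarz inequality,
\[
\|v\|^2\le\delta_{2k}\big(\|v_S\|\|\tilde e\|+\|\tilde v\|\|e_S\|+\|v_{\overline S}\|\|e_{\overline S}\|\big)\le\delta_{2k}\sqrt{Q(v)Q(e)},
\]
where $Q(w)=\frac32\|w_S\|^2+\frac23\|\tilde w\|^2+\|w_{\overline S}\|^2=\frac53\|w\|^2$.
\end{proof}

The choice $\delta=\sqrt3\,\delta_{2k}$ gives Corollaries 3.6 and 3.7 of \cite{SZZM}, with the bounds $0.356$ and $0.377$; see also \cite{X} for IHT and HTP. With $\delta=\frac53\delta_{2k}$, the condition $\kappa\delta<1$ for the existence of admissible parameters becomes
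\[
\delta_{2k}<\frac{3(\sqrt5-1)}{10}\approx0.3708\ \text{ for HBHT},\qquad
\delta_{2k}<\frac{3}{\sqrt{59}}\approx0.3906\ \text{ for HBHTP}.
\]

\subsection{Finite convergence}

Inequality \eqref{missed} already controls the part of the signal that the selected set misses. Finite convergence therefore needs no separate entrywise analysis.

\begin{Cor}
In the setting of Theorem~\ref{main}, let $x\ne0$ be $k$-sparse, $\nu=0$ and $\mu=\min_{x_i\ne0}|x_i|$. Then HBHTP gives $x^{p+1}=x$ for every $p\ge1$ such that $\sqrt2\,C\tau^p<\hat\eta\mu$.
\end{Cor}

\begin{proof}
Here $x=x_S$ and $\nu'=0$. From \eqref{step2}, $b\le\tau$ and \eqref{lyap} we get $\hat\eta\omega\le\tau V_p\le C\tau^p$. By \eqref{missed}, $\|x_{\overline T}\|\le\sqrt2\,\omega<\mu$. Hence $\supp(x)\subseteq T$, and $x^{p+1}=A_T^\dagger Ax=x$.
\end{proof}

Taking logarithms gives the iteration count of \cite[Theorem 3.9]{SZZM}.

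\section{Examples}\label{sec4}

Let $\mathbf 1$ be the vector of ones, and let $B_\ell$ be an $(\ell-1)\times\ell$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. Then $I-B_\ell^\top B_\ell=\mathbf 1\mathbf 1^\top/\ell$, so $B_\ell$ has $\delta_t=t/\ell$ for $t\le\ell$. In both examples we take $\alpha=1$, $\beta=0$ and $\nu=0$.

\begin{Exa}[The sparsity of $x^1$ cannot be dropped]\label{dense}
Let $A=B_n$ with $n$ large, $x=-\mathbf 1_S$ with $|S|=k$, and $x^0=x^1=x+\mathbf 1$. Then $Ax^1=y$, so $u^1=\mathbf 1_{\overline S}$. For either algorithm $x^2$ vanishes on $S$, whence $\|x^2-x\|\ge\sqrt k$. On the other hand, \eqref{range} holds, and the right-hand side of \eqref{bound} at $p=2$ equals $3\kappa k/\sqrt n$. This tends to $0$ as $n\to\infty$.
\end{Exa}

\begin{Exa}[The bound $(\sqrt5-1)/2$ cannot be raised]
Let $(\sqrt5-1)/2<d<1$ and $\ell\ge3k/d$. Let $A$ be block diagonal with blocks $A_0$ and $B_\ell$, where the $2\times2$ matrix $A_0$ has unit columns with inner product $d$. Then $\delta_{3k}=d$. Choose $v\in\{0,1\}^\ell$ with $k-1$ ones, and put $x=(1,0,v)$ and $x^0=x^1=(0,d,v)$. We obtain $u^1=(1-d^2,d,v)$. Since $1-d^2<d$, the iterates of HBHT stay at $x^1\ne x$.

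With these parameters HBHT is IHT. The bound for IHT is thus optimal, as conjectured in \cite[Remark 2.7]{ZL}, when all $k$-sparse initial points are allowed. The example makes no claim about iterations started at zero.
\end{Exa}

\section{Conclusions}\label{sec5}

The recovery guarantees of \cite{SZZM} for HBHT and HBHTP have a common source in inequality \eqref{key}. A $2\times2$ eigenvalue turns it into the bound for thresholding, and the noise-free normal equations turn it into the bound for pursuit. The rest of the proof does not distinguish between the algorithms. Lemma~\ref{lem} places no restriction on $u$, so for another search direction only the estimate \eqref{step2} and the resulting recursion have to be redone.

\end{document}
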